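# Exact Sampling by Squared Frequency and Discriminativity without Quadratic Preprocessing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step random procedures draw itemsets exactly according to squared frequency or discriminativity, but they first have to weigh all pairs of data records. We remove this quadratic phase while keeping the time per pattern linear in the number of items. For $m$ records of total size $\|\mathcal D\|$ and every fixed $\varepsilon>0$, squared frequency needs preprocessing time $O(\|\mathcal D\|m^{\varepsilon}+m^{3/2+\varepsilon})$, and discriminativity needs $O(\|\mathcal D\|)$. All times are expectations on a unit-cost real RAM, and the output distribution is always exact. The bound for squared frequency also holds with any fixed size bias $b^{|F|}$. We complement it with a lower bound for rejection samplers that propose record pairs from a stored mixture of product distributions and use $m^{o(1)}$ proposals per pattern. For these samplers the exponent cannot be lowered to $1.46$, and $3/2$ is the best exponent that is valid for all $b$.

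## 1. INTRODUCTION

This paper is about drawing many independent local patterns from a dataset, with exact control over their distribution and with no more work per pattern than it takes to write one down. Boley, Lucchese, Paurat, and Gärtner [7] showed how to do so in two steps: draw a tuple of data records, then draw a subset of it. For frequency and area the tuple is a single record, and one pass over the data suffices as preparation. For squared frequency and discriminativity the tuple is a pair, and their bound for $k$ patterns over $n$ items is $O(\|\mathcal D\|^2+k(n+\ln^2 m))$.

Later methods can avoid the table of all pairs, but they pay for this in every sample. We show that no such payment is necessary. More precisely, for every fixed $\varepsilon>0$ our procedures produce $k$ independent, exactly distributed patterns

- according to **squared frequency** in expected time $O(\|\mathcal D\|m^{\varepsilon}+m^{3/2+\varepsilon}+kn)$ (Proposition 2);
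- according to **discriminativity** in expected time $O(\|\mathcal D\|+kn)$ (Proposition 1);
- according to a fixed **power $c\ge2$ of the frequency** in expected time $O(n)$ each, after preprocessing in which the $m^c$ tuples of [7] are replaced by $nm^{\lceil c/2\rceil+\varepsilon}+m^{3c/4+\varepsilon}$ expected steps for even $c$, and by slightly more for odd $c$ (Proposition 3).

The first item is the main result. To our knowledge it is the first sampler for squared frequency that combines a preprocessing exponent below two with $O(n)$ expected time per pattern on all datasets. Its constants grow quickly as $\varepsilon$ decreases, and we make no claim about practical running times.

After outlining the idea and reviewing earlier work, we fix notation (Sec. 2) and develop the procedures (Sec. 3). We then prove a lower bound for the class of samplers to which the main procedure belongs (Sec. 4) and close with the remaining questions (Sec. 5).

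### 1.1 Pattern Sampling from Covers

Sampling by squared frequency amounts to drawing a pair $(A,B)$ of records with probability proportional to $2^{|A\cap B|}$. We bound this matrix from above by a sum of sparse nonnegative rank-one matrices, draw from the sum, and correct by rejection. Such a cover has two costs. Its *size* governs the preprocessing, and its total *mass* governs the number of rejections.

A single rank-one matrix has size $2m$, but its mass can be too large by a factor of $m$. The table of [7] has exactly the right mass, but size $2m^2$. We refine the first cover step by step and track the quantity $\text{size}^{2/3}\cdot\text{mass}^{1/3}$, summed over the parts. The central lemma says that a refinement can almost preserve this quantity. Reducing the mass by a factor of $m$ therefore increases the size only by about $\sqrt m$.

### 1.2 Related Work

The closest successor of [7] is Boley, Moens, and Gärtner [8]. They avoid superlinear preprocessing by coupling from the past, and they also allow item weights such as our size bias. The cost of each sample then depends on how well a simple proposal matches the pair weights. Dzyuba et al. [11] support far more general measures and constraints, with approximate guarantees and a constraint solver in the loop.

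The pair weights form a positive semidefinite kernel matrix, so work on such matrices also applies. The rejection sampler of Bhattacharjee et al. [6] gives exact samples in expected time $O(mn)$ per pattern after linear preprocessing. Inequality (2) below is the one behind their analysis. They also show that $m$ samples from a general positive semidefinite matrix require $\Omega(m^2)$ entry queries, so further structure has to be used. Bakshi et al. [4] sample edges of kernel graphs through density estimation, for instance with the structure of Charikar et al. [9]. Their time per sample is polynomial in the inverse of a lower bound on the kernel values, and here values down to $1/m$ matter. These approaches may be preferable when few patterns are wanted.

Our construction borrows several tools. Section 3.1 adapts the union sampling of Karp, Luby, and Madras [15]. Section 3.3 uses positive Gaussian features [10] as spherical filters [5], together with the cluster removal of Andoni and Razenshteyn [2]. Verifying filters on small blocks to exclude false negatives goes back to Ahle [1] and Wei [18]. Section 3.5 uses Pagh's covering hash functions [16], region growing [3], and projected databases [14]. The lower bound uses dependent random choice [12], and its exponent is suggested by Wyner's decomposition of correlated bits [19]. What we add is the size–mass invariant, the exact sampler built on it, and the lower bound.

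## 2. PRELIMINARIES

A **dataset** $\mathcal D$ is a bag of $m\ge3$ **records**, each a subset of a ground set $E$ of $n\ge1$ items and stored as a sorted list. Copies of the same set count as different records. Its size is $\|\mathcal D\|=\sum_{A\in\mathcal D}|A|$. We assume $m,n\le\|\mathcal D\|$; otherwise read $\|\mathcal D\|$ as $\|\mathcal D\|+m+n$. The bag of records containing $F\subseteq E$ is $\mathcal D[F]$. For weights $u$ on a bag $U$ we write $u(U)$ for their sum.

If the records are divided into a positive part $\mathcal D_\oplus$ and a negative part $\mathcal D_\ominus$, the **discriminativity** is
$$q_{\rm disc}(F)=|\mathcal D_\oplus[F]|\cdot|\mathcal D_\ominus\setminus\mathcal D_\ominus[F]| .$$
For a fixed **size bias** $b>0$ we put $q_b(F)=b^{|F|}\,|\mathcal D[F]|^2$. Sampling by **squared frequency** is the case $b=1$.

Let $\theta=(1+b)^{-1/2}$, $\kappa=\ln(1/\theta)$, $w(A)=(1+b)^{|A|/2}$, and $K(A,B)=\theta^{|A\triangle B|}$. We call $|A\triangle B|$ the distance of $A$ and $B$. The **pair weights** are
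$$M(A,B)=\sum_{F\subseteq A\cap B}b^{|F|}=(1+b)^{|A\cap B|}=w(A)\,w(B)\,K(A,B).\tag{1}$$
Their sum $Z$ over $\mathcal D\times\mathcal D$ equals $\sum_Fq_b(F)$. The diagonal terms and the Cauchy–Schwarz inequality give
$$Z\ \ge\ \sum_Aw(A)^2\ \ge\ w(\mathcal D)^2/m.\tag{2}$$

A **cover** of a nonnegative matrix $M$ on $U\times V$ is a finite list of **entries** $(u_i,v_i)$, consisting of nonnegative weights on $U$ and on $V$, such that $\sum_iu_i(A)v_i(B)\ge M(A,B)$ for all pairs. Its **mass** is $\sum_iu_i(U)v_i(V)$. Its **size** is the total number of nonzero weights. An **acceptance rule** is a family of numbers $\alpha_i(A,B)\in[0,1]$ with
$$\sum_iu_i(A)\,v_i(B)\,\alpha_i(A,B)=M(A,B).$$

We charge unit time for operations on words and on real numbers (including $\exp$, roots, and rounding), and for drawing uniform or normal random numbers. After linear preprocessing, one can draw from a weighted list in constant time by an alias table [17]. After expected linear preprocessing, one can test membership in a static set in constant time [13]. Hidden constants may depend on $b$, $\varepsilon$, and other parameters declared as fixed.

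## 3. SAMPLING ALGORITHMS

We begin with discriminativity, where the pair weights are almost independent of the negative record. The remaining subsections treat squared frequency.

### 3.1 Discriminativity

If $A\not\subseteq B$, at least half of the subsets of $A$ are not contained in $B$. So it is enough to draw such pairs with weight $2^{|A|}$. We draw a pair together with a witness $e\in A\setminus B$ and then correct for the number of witnesses. The correction is slow only for pairs that it is likely to accept.

**Algorithm 1** Discriminativity-based Sampling

> **Require:** binary labeled $\mathcal D$ on which $q_{\rm disc}$ is not identically zero
> **Returns:** random set with distribution proportional to $q_{\rm disc}$
>
> 1. let $\nu(e)$ be the number of negative records that miss $e$
> 2. draw $A\in\mathcal D_\oplus$ with weight $2^{|A|}\nu(A)$, then $e\in A$ with weight $\nu(e)$, then $B$ uniformly among the negative records that miss $e$
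> 3. draw uniform items $f\in A$ until $f\notin B$; if $f\ne e$, go to 2
> 4. draw a uniform subset $F\subseteq A$; if $F\subseteq B$, go to 2; otherwise return $F$

**Proposition 1.** *If $q_{\rm disc}$ is not identically zero, then $k$ independent sets with distribution proportional to $q_{\rm disc}$ can be generated in expected time $O(\|\mathcal D\|+kn)$.*

*Proof.* The numbers $\nu(e)$, the alias tables, and a membership table for all records take expected time $O(\|\mathcal D\|)$. If $e$ occurs in more than half of the negative records, we also list those that miss it, at a cost proportional to the number of occurrences of $e$. For any other $e$ we find $B$ by rejection. Step 2 thus takes constant expected time.

Let $W=\sum_{A\in\mathcal D_\oplus}2^{|A|}\nu(A)$. Step 2 yields each triple with $e\in A\setminus B$ with probability $2^{|A|}/W$. Step 3 lets it pass with probability $1/|A\setminus B|$. Hence each pair with $A\not\subseteq B$ reaches step 4 with probability $2^{|A|}/W$, and a round returns $F$ with probability
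$$\frac1W\,\bigl|\{(A,B)\in\mathcal D_\oplus\times\mathcal D_\ominus:F\subseteq A,\ F\not\subseteq B\}\bigr|=\frac{q_{\rm disc}(F)}W .$$

Let $S$ be the sum of $2^{|A|}$ over the pairs with $A\not\subseteq B$. A round succeeds with probability at least $S/(2W)$. Its expected number of draws in step 3 is
$$\sum_{A\not\subseteq B}\frac{|A\setminus B|\,2^{|A|}}{W}\cdot\frac{|A|}{|A\setminus B|}\le\frac{nS}W ,$$
which also pays for step 2. Step 4 is reached with probability $S/W$ and costs $O(n)$. By Wald's identity, a pattern takes expected time $O(n)$. □

### 3.2 Squared Frequency

Every cover of the pair weights with an acceptance rule defines a sampler.

**Algorithm 2** Cover-based Sampling

> **Require:** cover $(u_i,v_i)$ of the pair weights (1), with acceptance rule $\alpha$
> **Returns:** random set with distribution proportional to $q_b$
>
> 1. draw $i$ with weight $u_i(\mathcal D)v_i(\mathcal D)$, then $A$ with weight $u_i(A)$ and $B$ with weight $v_i(B)$
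> 2. with probability $1-\alpha_i(A,B)$, go to 1
> 3. return the set that keeps each item of $A\cap B$ independently with probability $b/(1+b)$

A round accepts $(A,B)$ with probability $M(A,B)/\text{mass}$. Step 3 then returns a given $F\subseteq A\cap B$ with probability $b^{|F|}/M(A,B)$. So the output is $F$ with probability exactly $q_b(F)/Z$, and the expected number of rounds is $\text{mass}/Z$. The output law does not depend on the cover. Repeated outputs are therefore independent even when the cover was built at random.

Our main result provides a good cover. It has a parameter $t$ for trading preprocessing against sampling time, and $t=1$ gives the bound in the introduction.

**Proposition 2.** *Fix $b>0$ and $\varepsilon>0$. For every dataset and every $t\in[1,m]$, a cover of the pair weights with expected mass $O(tZ)$ can be computed in expected time*
$$O\bigl(\|\mathcal D\|\,m^{\varepsilon}+m^{3/2+\varepsilon}/\sqrt t\,\bigr),$$
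*together with an acceptance rule that can be evaluated in time $O(n)$. After that, $k$ independent sets with distribution proportional to $q_b$ take expected time $O(ktn)$.*

We prove this from the inside out. Section 3.3 handles a small block of items, Section 3.4 handles $O(\log m)$ items, and Section 3.5 handles arbitrary datasets.

### 3.3 Covering a Single Block

Let $L\ge1$. A **configuration** consists of two bags $X,Y$ of at most $e^L$ points each, with positive weights $\sigma$. The points lie in a Euclidean space of dimension between $2$ and $L+2$ and have squared norm at most $L$. Put $G(x,y)=e^{-|x-y|^2}$.

A **box** is a triple $(\omega,X',Y')$ with $\omega>0$, $X'\subseteq X$, and $Y'\subseteq Y$. For a list of boxes, let $Q(x,y)$ be the total weight $\omega$ of the boxes containing $(x,y)$, and let
$$\operatorname{cost}=\sum_{(\omega,X',Y')}\omega^{1/3}\bigl(\sigma(X')+\sigma(Y')\bigr)^{4/3}.$$
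A random list is **$C$-faithful** if, for every pair, $Q(x,y)\ge G(x,y)$ always holds and $\mathbb E\,Q(x,y)\le C\,G(x,y)$. Boxes with an empty side are dropped throughout.

We first treat points on a sphere. The cost is low when the points of each side are spread out.

**Lemma 1.** *Suppose all points of a configuration have squared norm $\tau$. Let*
$$\Gamma=\sum_{x,x'\in X}\sigma(x)\sigma(x')G(x,x')+\sum_{y,y'\in Y}\sigma(y)\sigma(y')G(y,y').$$
*In expected time $e^{O(L)}$ one can compute an $O(1)$-faithful list of at most $e^{O(L)}$ boxes with expected cost at most $e^{4\tau/3+O(\sqrt L)}\,\Gamma^{2/3}$. The hidden constants are absolute.*

*Proof.* For a standard normal vector $g$ let $a(x)=\sqrt2\langle g,x\rangle$. For any two points $x,y$ on the sphere, with $s=|x+y|^2\in[0,4\tau]$, we have
$$G(x,y)=e^{s-4\tau}=\mathbb E\,e^{a(x)+a(y)-4\tau}.\tag{3}$$
Put $\Lambda=5\sqrt L$. Let $J$ be the set of integer pairs $(i,j)$ with $-\Lambda\le i,j\le4\tau+\Lambda$ and $|i-j|\le2\Lambda$. For each $(i,j)\in J$ draw $N_{ij}=\lceil e^{(i+j)/2+3\Lambda}\rceil$ independent vectors $g$. Each of them gives the box
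$$\Bigl(4e^{i+j-4\tau}/N_{ij},\ \ \{x\in X:\lceil a(x)\rceil=i\},\ \ \{y\in Y:\lceil a(y)\rceil=j\}\Bigr).$$
By (3), $\mathbb E\,Q\le4e^2G$.

*Coverage.* Fix $(x,y)$ and call $(i,j)$ typical if $|i-s|\le\Lambda$ and $|j-s|\le\Lambda$. Typical pairs belong to $J$. Reweight the law of $g$ by the density $e^{a(x)+a(y)-s}$. This moves the mean of $g$ to $\sqrt2(x+y)$, so $a(x)$ and $a(y)$ both have mean $s$ and variance $2\tau\le2L$. By Chebyshev's inequality, both lie within $4\sqrt L$ of $s$ with probability at least $3/4$.

Consequently the boxes with typical indices contribute at least $3G(x,y)$ to $Q(x,y)$ in expectation. Their contributions are independent, and each is at most
$$4e^{(i+j)/2-4\tau-3\Lambda}\le4e^{-2\Lambda}G(x,y).$$
The Chernoff bound gives
$$\mathbb P[Q(x,y)<G(x,y)]\le\exp(-e^{2\Lambda}/6)\le e^{-8L}.$$
There are at most $e^{2L}$ pairs, so $Q\ge G$ holds everywhere with probability at least $1/2$. We test this on all pairs and redraw until it holds. The conditioning at most doubles the expectation of any nonnegative quantity.

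*Cost.* Since $N_{ij}\le2e^{(i+j)/2+3\Lambda}$, we always have
$$\sum_{\rm boxes}\frac1\omega\le\sum_{(i,j)\in J}\frac{N_{ij}^2}{4e^{i+j-4\tau}}\le|J|\,e^{4\tau+6\Lambda}.$$
For $x,x'\in X$, the expected weight of the boxes whose first side contains both points is, before conditioning, at most
$$4(4\Lambda+1)\,e^{2\Lambda}\sum_ie^{2i-4\tau}\,\mathbb P\bigl[\lceil a(x)\rceil=\lceil a(x')\rceil=i\bigr]\le e^{O(\Lambda)}G(x,x')$$
by (3). The same holds in $Y$. Writing $\sigma'=\sigma(X')+\sigma(Y')$, we get $\mathbb E\sum\omega\sigma'^2\le e^{O(\Lambda)}\Gamma$. Hölder's inequality gives
$$\operatorname{cost}\le\Bigl(\sum\omega\sigma'^2\Bigr)^{2/3}\Bigl(\sum1/\omega\Bigr)^{1/3},$$
and Jensen's inequality completes the proof. □

The next lemma moves points onto a sphere and removes one direction on the way.

**Lemma 2.** *Let a configuration be given, let $z$ be a unit vector or zero, and let $x^\perp=x-\langle x,z\rangle z$. In time $e^{O(L)}$ one can partition $X\times Y$ into $O(L^4)$ products with the following property. Each product has a number $\omega\le1$ and new positions $\tilde x,\tilde y$ for its points, all of the same squared norm $\tilde\rho\le\max_X|x^\perp|\cdot\max_Y|y^\perp|$, such that*
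$$e^{-12}\le\omega\,G(\tilde x,\tilde y)/G(x,y)\le e^{12}.$$

*Proof.* Write $x=pz+q\hat x$ with $p=\langle x,z\rangle$, $q=|x^\perp|$, and $\hat x$ a unit vector orthogonal to $z$. Round $p$ and $q$ toward zero to multiples of $1/\sqrt L$, and group the points of $X$ by the rounded values. Do the same in $Y$. Each side has $O(L^2)$ groups.

Rounding moves a point by at most $\sqrt{2/L}$ and does not increase its norm. It therefore changes a squared distance by at most $2\sqrt{2/L}\cdot4\sqrt L<12$. Between groups with values $(p,q)$ and $(p',q')$, the rounded squared distance is
$$(p-p')^2+(q-q')^2+qq'\,|\hat x-\hat y|^2 .$$
Take $\omega=e^{-(p-p')^2-(q-q')^2}$, $\tilde x=\sqrt{qq'}\,\hat x$, and $\tilde y=\sqrt{qq'}\,\hat y$. □

The two lemmas complement each other. If the points are spread out, a small portion of the kernel can be covered at almost no loss in cost. If they are not, there is a heavy cluster, and removing its direction shrinks the sphere.

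**Algorithm 3** Box Construction

> **Require:** configuration with all squared norms equal to $\rho$; parameter $\xi\in(0,1/2]$
> **Returns:** list of boxes
>
> 1. let $h=\xi^3$ and $\sigma_0=\sigma(X)+\sigma(Y)$; if $\rho\le\xi L$, return the list of Lemma 1
> 2. while there is a remaining $z\in X$ such that the remaining $x\in X$ with $\langle x,z\rangle\ge\xi\rho$ weigh at least $e^{-2h\rho}\sigma_0$, remove these points as a cluster $X_i$; do the same in $Y$; call the remainders $X_0$ and $Y_0$
> 3. apply Lemma 2 to each $X_i\times Y$ and each $X_0\times Y_j$ ($i,j\ge1$), using the direction of the cluster's point $z$; recurse on each product and multiply the resulting weights by $e^{12}\omega$
> 4. apply Lemma 1 to $X_0,Y_0$ scaled by $\sqrt h$; for each box $(\omega,X',Y')$, recurse on the unscaled $X',Y'$ multiplied by $\sqrt{1-h}$, and multiply the resulting weights by $\omega$
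> 5. return all boxes from steps 3 and 4

**Lemma 3.** *For every $\xi\in(0,1/2]$ there is a constant $C_\xi\ge1$ with the following property. For any configuration, one can compute in expected time $e^{C_\xi L}$ a $C_\xi$-faithful list of at most $e^{C_\xi L}$ boxes, together with its table $Q$, such that*
$$\mathbb E\operatorname{cost}\le C_\xi\,e^{6\xi L}\bigl(\sigma(X)+\sigma(Y)\bigr)^{4/3}.$$

*Proof.* Apply Lemma 2 with $z=0$, run Algorithm 3 on each product, and multiply the weights by $e^{12}\omega$. All calls use fresh randomness.

A point of a cluster has $|x^\perp|^2\le(1-\xi^2)\rho$. So the calls in step 3 have squared radius at most $(1-\xi^2/2)\rho\le(1-h)\rho$. Those in step 4 have squared radius $(1-h)\rho$. The recursion depth is therefore bounded in terms of $\xi$ alone. Each call spends expected time $e^{O(L)}$ itself and makes at most $e^{O(L)}$ further calls, which proves the bounds on time and length.

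The products in steps 3 and 4 partition $X\times Y$, and
$$G(x,y)=G(\sqrt h\,x,\sqrt h\,y)\cdot G(\sqrt{1-h}\,x,\sqrt{1-h}\,y).$$
Faithfulness follows by induction, with the loss of an absolute constant factor per level.

For the cost, we claim that a call with at most $j$ levels, including its own, satisfies
$$\mathbb E\operatorname{cost}\le\exp\bigl(4\xi\rho+\tfrac43\xi L+c_0j\sqrt L\bigr)\,\sigma_0^{4/3}\tag{4}$$
for an absolute constant $c_0$. In step 1 this follows from $\Gamma\le\sigma_0^2$ and $\rho\le\xi L$.

Step 2 finds at most $e^{2h\rho}$ clusters in total. Step 3 thus makes $O(L^4e^{2h\rho})$ calls, each on points of total weight at most $\sigma_0$. Their contribution is within (4), because
$$2h\rho+4\xi(1-\xi^2/2)\rho=4\xi\rho .$$

For step 4, let $z\in X_0$. As $z$ defines no cluster,
$$\sum_{x\in X_0}\sigma(x)\,e^{-h|x-z|^2}=e^{-2h\rho}\sum_{x\in X_0}\sigma(x)\,e^{2h\langle x,z\rangle}\le e^{-2h\rho}\bigl(e^{2h\xi\rho}+1\bigr)\sigma_0 .$$
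The same holds in $Y_0$, so the scaled points have $\Gamma\le2e^{-2h\rho(1-\xi)}\sigma_0^2$. With $\tau=h\rho$, Lemma 1 gives boxes of expected cost at most $e^{\frac43\xi h\rho+O(\sqrt L)}\sigma_0^{4/3}$. We apply the induction hypothesis to each box. Since
$$\tfrac43\xi h\rho+4\xi(1-h)\rho\le4\xi\rho,$$
this contribution is also within (4). In both steps the factors $e^{O(\sqrt L)}$ are absorbed by $c_0$.

Finally, $\rho\le L$, and the initial use of Lemma 2 costs a factor $O(L^4)$. The total factor is $\exp(\frac{16}3\xi L+O_\xi(\sqrt L))$, which is at most $C_\xi e^{6\xi L}$. □

### 3.4 Logarithmically Many Items

With $O(\log m)$ items, a constant number of blocks suffices, and each is small enough for Lemma 3. We refine block by block and stop wherever the mass has become negligible.

**Lemma 4.** *Fix $C>0$ and $\varepsilon>0$. Let $U,V$ be nonempty bags of at most $m$ subsets each of a set $H$ with $|H|\le C\ln m$. Let $u,v$ be positive weights on them and let $\mu\in(0,1]$. In expected time $O((|U|+|V|)\,m^{\varepsilon}\mu^{-1/2})$ one can compute a cover of the matrix $u(A)v(B)K(A,B)$ with expected mass*
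$$O\Bigl(\sum_{A,B}u(A)v(B)K(A,B)+\mu\,u(U)v(V)\Bigr)$$
*and an acceptance rule that can be evaluated in time $O(|H|+1)$.*

*Proof.* Let $\eta=\varepsilon/3$. Choose $\xi\le1/2$ with $6\xi(1+\kappa)(C+1)\le\eta$, and then $\delta\le1$ with $C_\xi(1+\kappa)\delta\le\eta$. Divide $H$ into $T=\lceil C/\delta\rceil$ blocks of at most $\ell=\lceil\delta\ln m\rceil$ items, and put $L=(1+\kappa)\ell$. Then
$$e^{C_\xi L}=O(m^\eta),\qquad\bigl(C_\xi e^{6\xi L}\bigr)^T=O(m^\eta).$$
Write $K=K_1\cdots K_T$, with one factor per block. If a record is represented by $\sqrt\kappa$ times its indicator vector on block $j$, then $K_j$ becomes $G$.

Give $A\in U$ the weight $\sigma(A)=u(A)/u(U)+1/|U|$, and define $\sigma$ on $V$ in the same way. Any sub-bags $U',V'$ with $s=\sigma(U')+\sigma(V')$ satisfy
$$|U'|+|V'|\le s\,(|U|+|V|),\qquad u(U')\,v(V')\le s^2\,u(U)\,v(V).\tag{5}$$

*Construction.* We grow a tree of boxes $(\omega,U',V')$ from the root $(1,U,V)$. Let $\zeta=\mu m^{-\eta}$. A node at depth $j$ is expanded if $j<T$ and $\omega s>\zeta^{3/2}$.

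To expand it, merge the records on each side that agree on block $j+1$, adding their weights $\sigma$. This gives a configuration with at most $2^\ell\le e^L$ points per side. Apply Lemma 3 and store the table $Q$ at the node. Each returned box becomes a child, with its weight multiplied by $\omega$.

Each leaf contributes the entry $(\omega u|_{U'},\,v|_{V'})$. If the leaf has depth $j$ and its ancestors have tables $Q_1,\dots,Q_j$, we set
$$\alpha(A,B)=\prod_{i\le j}\frac{K_i(A,B)}{Q_i(A,B)}\ \prod_{i>j}K_i(A,B)\ \le1 .$$
Apply the same formula to inner nodes. For a pair contained in an inner node, the values $\omega\alpha(A,B)$ of the children containing the pair add up to the value of the node, by the definition of $Q$. The value at the root is $K(A,B)$. Hence $\alpha$ is an acceptance rule, and it needs only $O(1)$ table lookups besides the $K_i$.

*Mass.* Put $\Phi=\omega^{1/3}s^{4/3}$ for every node. The root has $s=4$, so Lemma 3 gives
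$$\mathbb E\sum_{\rm nodes}\Phi=O(m^\eta).\tag{6}$$
By faithfulness, the leaves at depth $T$ that contain $(A,B)$ have expected total weight at most $C_\xi^TK(A,B)$. Every other leaf has $\omega s^2=(\omega s)^{2/3}\Phi\le\zeta\Phi$. By (5) and (6), these leaves have expected total mass $O(\mu\,u(U)v(V))$.

*Time.* An expanded node has $s=\Phi/(\omega s)^{1/3}<\Phi\zeta^{-1/2}$. Expanding it and writing out its children takes expected time $O(m^\eta)$ per record in the node. By (5) and (6), the total is $O((|U|+|V|)\,m^{2\eta}\zeta^{-1/2})$, which is within the stated bound. □

### 3.5 Arbitrary Datasets

Two reductions lead to the situation of Lemma 4. The first places all close pairs in groups of small radius. Let $r=\lceil(\ln m)/\kappa\rceil$, so that $K<1/m$ at distances above $r$.

**Lemma 5.** *Fix $\varepsilon>0$. In expected time $O(\|\mathcal D\|m^\varepsilon)$ one can compute disjoint products $U_i\times V_i\subseteq\mathcal D\times\mathcal D$ and pivot records $P_i$ such that:*

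- *every pair at distance at most $r$ lies in one of the products;*
- *$\sum_i(|U_i|+|V_i|)=O(m^{1+\varepsilon})$;*
- *for all $A$ in $U_i$ or $V_i$, the set $A\triangle P_i$ has size $O(\log m)$ and is listed explicitly.*

*Proof.* Let $\eta=\varepsilon/2$, $p=\lceil\eta\log_2m\rceil$, and $g=\lceil r/p\rceil=O(1)$. Independently assign to each item $e$ a uniform group in $\{1,\dots,g\}$ and a uniform vector $a_e\in\mathbb F_2^{p+1}$. A group and a nonzero $y\in\mathbb F_2^{p+1}$ define a *mask*, namely the items of that group with $\langle a_e,y\rangle=1$. There are $N=O(m^\eta)$ masks. For each mask, radix sort the records into buckets according to their intersection with it.

Two records at distance at most $r$ differ in at most $p$ items of some group. Some nonzero $y$ is orthogonal to the vectors of these items, so the two records always share a bucket.

Two records at distance $d$ agree on a given mask with probability $(1-1/(2g))^d$. Let $d_0=2g\ln(2Nm^2)=O(\log m)$. With probability at least $1/2$, no bucket contains a pair at distance above $d_0$. We test whether every record $A$ is within $d_0$ of the first record of each of its buckets, and we redraw if not. A comparison that is aborted after more than $d_0$ mismatches costs $O(|A|+d_0)$. Once the test passes, all buckets have diameter at most $2d_0$.

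For a bag $X$ of remaining records, let $X^+$ be the remaining records that share a bucket with a member of $X$. Pick a remaining record $P$ and start with $X=\{P\}$. Replace $X$ by $X^+$ as long as $|X^+|>m^\eta|X|$. Then output $X\times X^+$ and $(X^+\setminus X)\times X$ with pivot $P$, delete $X$, and repeat until no record remains.

Each round has fewer than $1/\eta$ replacements, so $X^+$ lies within distance $R=2d_0(1/\eta+1)$ of $P$. A close pair is output in the round in which its first member is deleted. Every pair that is output loses a member in that round, so the products are disjoint. The final bags $X$ partition $\mathcal D$, which gives $\sum|X^+|\le m^{1+\eta}$.

Computing $X^+$ scans each relevant bucket once and costs $O(N|X^+|)$. Record sizes within $X^+$ differ by at most $2R$, so the sets $A\triangle P$ cost $O(m^\eta\sum_{A\in X}(|A|+R))$ per round. All of this is within the stated time. □

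The second reduction eliminates rare items through an exact identity.

**Lemma 6.** *Fix $C>0$ and $\varepsilon>0$. Let $U,V$ be bags of at most $m$ sets each, all of size at most $R=C\ln m$, with positive weights $u,v$. In time $O((|U|+|V|)m^\varepsilon)$ one can compute sub-bags $U_j,V_j$ of total cardinality $O((|U|+|V|)m^\varepsilon)$, positive weights $u_j,v_j$ on them, and item sets $H_j$ of size $O(\log m)$. With the weights extended by zero, they satisfy*
$$\sum_ju_j(A)v_j(B)\,K(A\cap H_j,B\cap H_j)=u(A)v(B)K(A,B),\qquad\sum_ju_j(A)v_j(B)\le u(A)v(B).$$

*Proof.* For bits $x,y$ we have
$$\theta^{|x-y|}=\theta^x\theta^y+(1-\theta^2)\,xy\ \le1.\tag{7}$$
Let $p\in(0,1)$ be a constant to be chosen. Call an item *rare* in an instance if it occurs in at least one and at most a fraction $p$ of the records, counting both sides together. While there is a rare item $e$, replace the instance by two instances from which $e$ is deleted:

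- The *main* instance keeps all records and multiplies the weights of those that contained $e$ by $\theta$.
- The *side* instance keeps only the records that contained $e$ and multiplies the weights on the first side by $1-\theta^2$.

By (7), every replacement preserves the claimed equality and inequality. In a final instance, let $H_j$ be the set of items that still occur. None of them is rare, so $|H_j|\le R/p$.

A path in the recursion has at most $h=\ln(2m)/\ln(1/p)$ side steps. A final instance containing $A$ is determined by the items at which its path takes side steps, and these form a subset of $A$. For any $z\in(0,1]$, the number of such subsets is at most $z^{-h}(1+z)^R$. Take $z=\min\{1,\varepsilon/(4C)\}$, and then $p$ so small that $\ln(1/z)/\ln(1/p)\le\varepsilon/4$. Every record then lies in $O(m^{\varepsilon/2})$ final instances.

Main steps do not change the counts of the other items. So we count items only at the start and when a side instance is created, and the work is $O(R)$ per record of a final instance. At the end we drop the instances with an empty side. □

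*Proof of Proposition 2.* Let $\mu=t/m$. The first entry of the cover is $(\mu w,w)$. It accepts pairs at distance above $r$ with probability $K(A,B)/\mu\le1$ and rejects all other pairs.

Next apply Lemma 5. In each product, replace every record $A$ by $A\triangle P_i$, which preserves distances, and keep its weight $w(A)$. Apply Lemma 6 to each product and Lemma 4 to each resulting instance. Add all entries obtained in this way to the cover, and change their acceptance probability to zero at distances above $r$.

A pair at distance at most $r$ lies in exactly one product. By Lemmas 4 and 6 its accepted weight is $w(A)w(B)K(A,B)=M(A,B)$. Every other pair receives exactly this weight from the first entry. So we have an acceptance rule, whatever the random choices were, and it can be evaluated in time $O(n)$.

The products are disjoint. Summing the mass bounds of Lemma 4 with the two relations of Lemma 6 gives expected mass $O(Z+\mu\,w(\mathcal D)^2)$, including the first entry. By (2) this is $O(tZ)$.

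The instances passed to Lemma 4 have total cardinality $O(m^{1+2\varepsilon})$. The expected time, including the alias tables, is therefore $O(\|\mathcal D\|m^\varepsilon+m^{1+3\varepsilon}\mu^{-1/2})$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated bound. Algorithm 2 then needs $O(t)$ rounds per pattern in expectation, and each takes time $O(n)$. □

Higher powers follow by treating intersections of records as records.

**Proposition 3.** *Fix an integer $c\ge2$ and $\varepsilon>0$, and let $s=\lfloor c/2\rfloor$. Then $k$ independent sets with distribution proportional to $|\mathcal D[F]|^c$ can be generated in expected time*
$$O\bigl(nm^{c-s+\varepsilon}+m^{c-s/2+\varepsilon}+kn\bigr).$$

*Proof.* Let $A_0=E$ if $c$ is even, and let $A_0$ range over $\mathcal D$ if $c$ is odd. For each $A_0$, form the dataset of the $m^s$ intersections $A_0\cap A_1\cap\dots\cap A_s$ with $A_1,\dots,A_s\in\mathcal D$. A set $F$ has support $|\mathcal D[F]|^s$ in it if $F\subseteq A_0$, and support zero otherwise. The squared supports therefore add up to $|\mathcal D[F]|^c$.

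Apply Proposition 2 with $b=t=1$ and exponent $\varepsilon/s$ to each of these $m^{c-2s}$ datasets. Run Algorithm 2 on the concatenation of the covers, whose expected mass is $O(\sum_F|\mathcal D[F]|^c)$. □

## 4. EVALUATION

Our evaluation is analytical. We ask how small a cover can be if Algorithm 2 is to need only few rounds. This class of samplers includes the table of [7] and plain rejection from a product proposal, and it allows arbitrary acceptance rules. Define
$$\lambda=\frac{1-\theta}{1+\theta},\qquad I(x)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2,\qquad\gamma(b)=1+\frac{I(\sqrt\lambda)-I(\lambda)}{\ln(1+\lambda)} .$$
For $b=1$ we have $\sqrt\lambda=\sqrt2-1$ and $\gamma(1)\approx1.465$. Since $I(x)=x^2/2+O(x^4)$, the exponent $\gamma(b)$ tends to $3/2$ as $b\to0$.

**Proposition 4.** *For all $b>0$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. For every large $m$, there is a dataset of $m$ records over $O(\log m)$ items on which every cover of the pair weights with mass at most $m^\delta Z$ has size at least $m^{\gamma(b)-\varepsilon}$.*

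*Proof.* Let $n$ be the least even integer with $(1+\lambda)^n\ge m$. Draw $m$ independent uniform subsets of size $n/2$ and view them as vectors in $\{\pm1\}^n$. Their law has density $O(\sqrt n)$ relative to the uniform law on the cube. All records have the same size, so we may rescale and take $M=K$.

We write $\asymp$ and $\gtrsim$ for relations that hold up to powers of $\log m$. We will use that $I(\sqrt\lambda)\le\ln(1+\lambda)$. Indeed, the left side is convex in $\lambda$, the right side is concave, and they agree at $0$ and $1$.

*Edges.* For two independent records, $\mathbb E K=O(\sqrt n)\,((1+\theta)/2)^n=O(\sqrt n/m)$. By Markov's inequality, $Z\le mn$ with probability $1-o(1)$.

Let $d$ be the largest even integer not above $(1-\lambda)n/2$, and let $\mathcal E$ be the set of pairs at distance exactly $d$. Such pairs have $\langle x,y\rangle\ge\lambda n$. A pair belongs to $\mathcal E$ with probability
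$$\binom{n/2}{d/2}^2\Big/\binom n{n/2}\asymp e^{-nI(\lambda)},$$
and these events are pairwise independent for distinct unordered pairs. We also have $\theta^{(1-\lambda)/2}=e^{I(\lambda)}/(1+\lambda)$. Chebyshev's inequality now gives, with probability $1-o(1)$,
$$|\mathcal E|\asymp m^2e^{-nI(\lambda)},\qquad|\mathcal E|\,\theta^d\asymp m,\qquad\theta^d=\Omega(1/m).\tag{8}$$

*Caps.* Fix an integer $j\ge2$ and let $\beta=\lambda/\sqrt{\lambda+1/j}<\sqrt\lambda$. The cap of $z\ne0$ is the set $\{x:\langle x,z\rangle\ge\beta\sqrt n\,|z|\}$. The function $a\mapsto\ln\cosh\sqrt a$ is concave, so a uniform $x$ in the cube has $\mathbb E\,e^{a\langle x,z\rangle}\le\cosh(a|z|/\sqrt n)^n$. Hence a cap has uniform measure at most $e^{-nI(\beta)}$.

Consider all nonzero sums $z$ of at most $j$ records, with repetitions allowed. The records not used in $z$ are independent of $z$, and $me^{-nI(\beta)}=\Omega(1)$. By the Chernoff bound and a union bound, with probability $1-o(1)$ each of these caps contains at most $s\asymp me^{-nI(\beta)}$ records. Fix a dataset with all of the above properties.

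*Dense products are thin.* Let $e(U,V)$ count the pairs of $\mathcal E$ in $U\times V$. We claim that for all sub-bags $U,V$ and all $\rho\in(0,1]$,
$$e(U,V)\le\rho\,|U||V|+(j+1)\,s\rho^{-j}\,(|U|+|V|).\tag{9}$$
Suppose $e(U,V)>\rho|U||V|$. Draw $x\in U$ and $y_1,\dots,y_j\in V$ uniformly and independently, and let $z$ be the average of the $y_i$. By convexity, all pairs $(x,y_i)$ lie in $\mathcal E$ with probability at least $\rho^j$. In that event $\langle x,z\rangle\ge\lambda n$, and there are two cases.

- If $|z|^2\le(\lambda+1/j)n$, then $x$ lies in the cap of $z$.
- Otherwise, choose $i$ with $\langle y_i,z\rangle\ge|z|^2$ and put $z'=z-y_i/j$. Then $|z'|\le|z|$ and $\langle y_i,z'\rangle\ge|z|^2-n/j\ge\beta\sqrt n\,|z|$. So $z'\neq0$, and $y_i$ lies in the cap of $z'$.

The vector $z$ is independent of $x$, and for each $i$ the vector $z-y_i/j$ is independent of $y_i$. Therefore $\rho^j\le s/|U|+js/|V|$. This gives $\min\{|U|,|V|\}\le(j+1)s\rho^{-j}$, and (9) follows.

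*Covers.* Take a cover of mass at most $m^\delta Z$, where $\delta\le1$, and consider one entry $(u,v)$. Let $U_a=\{x:2^{a-1}<u(x)\le2^a\}$ for integers $a$, and define $V_c$ in the same way. If both are nonempty, then $2^{a+c}\le4m^2n$. So for each nonempty $U_a$, the sum of $\min\{2^{a+c},\theta^d\}$ over the nonempty $V_c$ is $O(\theta^d\log m)$. The same holds with the sides exchanged. Applying (9) to every $U_a\times V_c$ gives
$$\sum_{(x,y)\in\mathcal E}\min\{u(x)v(y),\theta^d\}\le4\rho\,u(\mathcal D)v(\mathcal D)+O(\theta^ds\rho^{-j}\log m)\,\bigl(|\operatorname{supp}u|+|\operatorname{supp}v|\bigr).$$
Summed over all entries, the left side is at least $|\mathcal E|\theta^d$, because the entries form a cover. Choose $\rho=m^{-2\delta}$. The first terms on the right then add up to at most $4m^{1-\delta}n$, which by (8) is less than $|\mathcal E|\theta^d/2$ for large $m$. Hence
$$\text{size}\ \gtrsim\ |\mathcal E|\,\rho^j/s\ \asymp\ m^{1+(I(\beta)-I(\lambda))/\ln(1+\lambda)-2\delta j}.$$
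As $j\to\infty$ we have $\beta\to\sqrt\lambda$. Choosing $j$ large and then $\delta$ small proves the claim. □

## 5. CONCLUSION

We showed that exact sampling by squared frequency or discriminativity does not require the weights of all record pairs, even when each pattern must be produced in $O(n)$ expected time. Expected linear preprocessing suffices for discriminativity. For squared frequency, with any fixed size bias, the dependence on the number of records drops from $m^2$ to $m^{3/2+\varepsilon}$. Among cover-based samplers with $m^{o(1)}$ rounds per pattern, no smaller exponent works for all biases.

Three questions remain. For unbiased squared frequency, the best exponent of a cover lies between $\gamma(1)\approx1.465$ and $3/2$, and we do not determine it. Proposition 4 does not restrict algorithms that are not based on covers. Finally, it is open whether the size–mass invariant can be realized with constants small enough for practical pattern discovery.
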